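# Constrained optimal consensus on all persistently connected balanced networks via a four-state distributed clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** The averaging–projection–subgradient protocol of Qiu, Liu and Xie reaches constrained optimal consensus on uniformly jointly connected networks. We remove the uniformity. Each agent runs its projection and subgradient terms on a local clock, generated by four scalar states that use neither the size of the network nor a bound on its disconnection times. The clocks need one agent to start with a larger tag than the others. On a weight-balanced network, the resulting protocol solves every problem with finite convex costs, closed convex local constraints and a nonempty bounded optimal set if and only if every cut has infinite total weight. Already for four agents, no gains fixed before the network is known have this property. If Lagrange multipliers exist, a square-integrable gain profile gives convergence to a single minimizer. If multipliers exist and the optimal set is bounded, another profile makes the error, averaged over the first $K$ connectivity epochs, $O(K^{-1/2})$. On no persistently connected balanced network can cost-independent gains improve this to $o(K^{-1/2})$ for all such problems.

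*Keywords:* Multi-agent systems; Optimal consensus; Set constraints; Persistent connectivity; Distributed clocks

## 1. Introduction

The connectivity needed for plain consensus is well understood. When interactions are reciprocal, it is enough that every group of agents exchanges an infinite total weight with the remaining agents (Hendrickx & Tsitsiklis, 2013; Martin & Girard, 2013; Moreau, 2005). We call this *persistent connectivity*. It allows the network to fall apart for arbitrarily long and unpredictable periods.

Much more is usually assumed when the agreed value must minimize a sum of convex costs over a constraint set. The projected subgradient method of Nedić, Ozdaglar, and Parrilo (2010), and its extension to steps that are not square-summable (Wang & Ren, 2016), need the network to connect within every window of a fixed length. In continuous time, Qiu, Liu, and Xie (2016) combined averaging, projection and a subgradient term with a vanishing, nonintegrable gain. They proved optimal consensus for coercive costs and a common constraint set on uniformly jointly connected undirected graphs. Lin, Ren, Yang, and Gui (2017) treated nonidentical sets, agent-dependent gains and balanced digraphs, again with bounded windows. For random networks, Aghajan and Touri (2020) require bounded windows in conditional expectation. For push-sum averaging, Olshevsky, Paschalidis, and Spiridonoff (2018) allow windows that grow slowly.

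Results with no restriction on the windows rely on special structure. Shi, Johansson, and Hong (2013) compute a point in an intersection of convex sets, so that the agents' objectives do not conflict. The gossip algorithms of Lu, Tang, Regier, and Bow (2011) handle conflicting costs that are scalar, differentiable, strictly convex and unconstrained. Cutting-plane consensus (Bürger, Notarstefano, & Allgöwer, 2014) can treat a sum of costs through one epigraph variable per agent, at the price of memory and messages that grow with the network.

This paper treats general non-smooth constrained problems under persistent connectivity, with a controller whose dimension does not depend on the number of agents. The obstacle is that a group which is cut off drifts toward its own minimizer. It should stop descending, but its members still have neighbors and cannot see who is missing. We construct a distributed clock that stalls whenever some cut stops carrying weight, and we substitute it for time in the protocol of Qiu et al. (2016).

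We make three contributions.

1. On balanced networks, uniform joint connectivity is replaced by persistent connectivity, which is also necessary. Weights need only be locally integrable, the constraint sets may differ, and coercivity is weakened to boundedness of the optimal set. The price is four scalar states per agent and an initial tag whose maximum is unique. Prescribed gains cannot achieve this.
2. When multipliers exist and the gain profile is square-integrable, all agents converge to one minimizer, even if the optimal set is unbounded.
3. When multipliers exist and the optimal set is bounded, we obtain a rate for the error averaged over epochs. On each network its order is the best that cost-independent gains can guarantee, even gains designed with knowledge of the network's entire future.

The clock uses familiar components: election of the largest label, dynamic average consensus (Spanos, Olfati-Saber, & Murray, 2005), and ratios of diffusing masses (Kempe, Dobra, & Gehrke, 2003). Its purpose is that of a synchronizer (Awerbuch, 1985), and certifying a global event by a conserved quantity goes back to credit recovery (Mattern, 1989). Round counters for dynamic networks, such as those of Charron-Bost and Moran (2017), keep running during disconnections. To our knowledge, the feedback that ties the clock to the weakest cut is new.

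Section 2 collects preliminaries. Section 3 formulates the problem and states the results. Section 4 proves convergence, Section 5 gives the examples that establish sharpness, and Section 6 concludes.

We write $|\cdot|$ for the Euclidean norm, $\mathbf 1$ for the vector of $n$ ones, $M'$ for a transpose, $\otimes$ for the Kronecker product, and $[a]_+=\max\{a,0\}$. The mean of $x_1,\dots,x_n$ is $\bar x$. The abbreviations a.c., u.s.c. and a.e. stand for locally absolutely continuous, upper semi-continuous and almost everywhere. Relations involving derivatives hold a.e.

## 2. Preliminaries

### 2.1. Graphs, cuts and epochs

A *network* on $\mathcal V=\{1,\dots,n\}$, $n\ge2$, is a family of locally integrable weights $a_{ij}:[0,\infty)\to[0,\infty)$ with $a_{ii}=0$. The degree of agent $i$ is $a_i=\sum_ja_{ij}$, and the Laplacian is given by $(Ly)_i=\sum_ja_{ij}(y_i-y_j)$. A *cut* is a nonempty proper subset $S\subset\mathcal V$, and its weight is $a_S=\sum_{i\in S,\,j\notin S}a_{ij}$.

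All networks in this paper are *balanced*: $\sum_ja_{ij}=\sum_ja_{ji}$ for every $i$. This includes undirected networks. Balance gives $\mathbf 1'L=0$, $y'Ly=\frac12\sum_{i,j}a_{ij}(y_i-y_j)^2$, and

$$\sum_{i\in S}(Ly)_i=\sum_{i\notin S,\,j\in S}a_{ij}y_j-\sum_{i\in S,\,j\notin S}a_{ij}y_j .$$

Taking $y=\mathbf 1$ shows that $a_S=a_{\mathcal V\setminus S}$. Both sums on the right therefore have total weight $a_S$, and

$$\Big|\sum_{i\in S}(Ly)_i\Big|\le a_S\big(\max_iy_i-\min_iy_i\big).\tag{1}$$

The network is *persistently connected* if $\int_0^\infty a_S=\infty$ for every cut. In that case, in the spirit of Martin and Girard (2013), let $T_0=0$ and let $T_{k+1}$ be the first $t$ with

$$\min_S\int_{T_k}^{t}a_S=1 .$$

The intervals $[T_k,T_{k+1}]$ are the *epochs*. Local integrability gives $T_k\to\infty$. In each epoch every cut has total weight at least $1$, and some cut, called *tight*, has total weight exactly $1$.

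### 2.2. Convex and non-smooth analysis

For a nonempty closed convex set $Y$, let $P_Y$ be the projection, $|x|_Y$ the distance and $N_Y(z)$ the normal cone at $z\in Y$. The map $x\mapsto x-P_Y(x)$ is continuous and monotone, and

$$\langle x-z,\,x-P_Y(x)\rangle\ge|x|_Y^2,\qquad z\in Y.\tag{2}$$

The subdifferential of a finite convex function on $\mathbb R^m$ is monotone, u.s.c. and bounded on bounded sets. Its values are nonempty, compact and convex (Rockafellar, 1970).

Suppose that $F(t,x)$ has nonempty compact convex values, is measurable in $t$ and u.s.c. in $x$, and is bounded by a locally integrable function of $t$ on each bounded set of $x$. Then $\dot x\in F(t,x)$ has a local a.c. solution from every initial condition, which can be continued as long as it stays bounded (Deimling, 1992, Section 5).

We also use the following standard fact without further mention. The maximum of finitely many a.c. functions is a.c., and at a.e. time its derivative equals that of every function attaining it. The same holds for the minimum.

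### 2.3. Contraction over an epoch

Let $\Phi(t,s)$, $t\ge s$, be the transition matrix of $\dot y=-Ly$. It fixes $\mathbf 1$, preserves $\mathbf 1'y$ and does not increase $|y|$. The next lemma adapts the sorted-gap argument of Nedić, Olshevsky, Ozdaglar, and Tsitsiklis (2009). Put $\rho=(1-n^{-3})^{1/2}$.

**Lemma 1.** *If $\int_s^ta_S\ge1$ for every cut and $\mathbf 1'y=0$, then $|\Phi(t,s)y|\le\rho|y|$.*

**Proof.** Let $y\ne0$ and $y(\tau)=\Phi(\tau,s)y$. Since $y$ has mean zero, $|y|^2\le n(\max_i y_i-\min_i y_i)^2/4$. Hence two consecutive sorted entries of $y$ differ by some $d$ with $d^2/4\ge|y|^2/n^3$. Let $S$ be the set of agents above this gap, and put

$$\Lambda(\tau)=\min_{i\in S}y_i(\tau)-\max_{j\notin S}y_j(\tau),\qquad Q(\tau)=-\frac{d}{d\tau}|y(\tau)|^2=\sum_{i,j}a_{ij}(y_i-y_j)^2 .$$

Then $\Lambda(s)=d$. While $\Lambda\ge d/2$, we have $Q\ge a_Sd^2/4$ and

$$-\dot\Lambda\le\sum_{i\in S,\,j\notin S}(a_{ij}+a_{ji})|y_i-y_j|\le\frac2d\,Q .$$

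If $\Lambda\ge d/2$ throughout $[s,t]$, the first bound gives $\int_s^tQ\ge d^2/4$. Otherwise the second bound, integrated until $\Lambda$ first equals $d/2$, gives the same. Thus $|y(t)|^2\le(1-n^{-3})|y|^2$. □

## 3. Problem formulation and main results

### 3.1. The problem and the protocol

Agent $i$ is an integrator $\dot x_i=u_i$ in $\mathbb R^m$. It knows a cost $f_i$ and a set $X_i$. The agents are to minimize $f=\sum_if_i$ over $X=\bigcap_iX_i$. Let $f^*$ be the optimal value and $X^*$ the optimal set.

**Assumption 1.** Each $f_i:\mathbb R^m\to\mathbb R$ is convex, each $X_i$ is closed and convex, and $X^*\neq\emptyset$.

A trajectory reaches *optimal consensus* if $|x_i(t)-x_j(t)|\to0$ and $|x_i(t)|_{X^*}\to0$ for all $i,j$.

We say that *multipliers exist* if there are $z^*\in X$, $g_i^*\in\partial f_i(z^*)$ and $\nu_i\in N_{X_i}(z^*)$ with

$$\sum_i(g_i^*+\nu_i)=0.\tag{3}$$

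Under Assumption 1 this is automatic if the $X_i$ are identical, or are polyhedral, or have a common relative interior point (Rockafellar, 1970, Theorem 23.8).

For nonnegative locally integrable gains $\kappa_i$ and $\alpha_i$, consider the three-term protocol

$$\dot x_i\in\sum_ja_{ij}(t)(x_j-x_i)+\kappa_i(t)\big(P_{X_i}(x_i)-x_i\big)-\alpha_i(t)\,\partial f_i(x_i).\tag{4}$$

In this notation, Qiu et al. (2016) use $\kappa_i=1$ and a common gain $\alpha_i=\gamma(t)$. We keep their conditions on the profile $\gamma$.

**Assumption 2.** The function $\gamma:[0,\infty)\to[0,\infty)$ is bounded and Borel measurable, $\gamma(s)\to0$ as $s\to\infty$, and $\int_0^\infty\gamma=\infty$.

We replace $t$ by a nondecreasing local clock $\theta_i$:

$$\kappa_i=\dot\theta_i,\qquad\alpha_i=\gamma(\theta_i)\,\dot\theta_i.\tag{5}$$

### 3.2. The clock

Agent $i$ has a constant tag $\xi_i\in\mathbb R$ and four scalar states, initialized at $\mu_i(0)=\xi_i$ and $p_i(0)=q_i(0)=\theta_i(0)=0$. It sets $\chi_i=1$ if $\mu_i=\xi_i$ and $\chi_i=0$ otherwise. It transmits $\mu_i$ and

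$$w_i=\chi_i-p_i,\qquad v_i=\chi_i\theta_i-q_i .$$

The states evolve by

$$\begin{aligned}
\dot\mu_i&=\sum_ja_{ij}[\mu_j-\mu_i]_+,\qquad \dot p_i=\sum_ja_{ij}(w_i-w_j),\qquad \dot q_i=\sum_ja_{ij}(v_i-v_j),\\
\dot\theta_i&=\begin{cases}a_i\,[\,1-(v_i-w_i\theta_i)\,]_+,&\chi_i=1,\\ a_i\,[\,v_i-w_i\theta_i\,]_+,&\chi_i=0.\end{cases}
\end{aligned}\tag{6}$$

System (6) has a unique global solution on every network. Indeed, one solves first for $\mu$, then for $p$, and then for $(q,\theta)$. At each stage the right-hand side is globally Lipschitz in the unknown, with a locally integrable modulus. Since $\mu_i$ is nondecreasing, $\chi_i$ switches at most once.

**Assumption 3.** Exactly one agent has the largest tag.

No agent needs to know which one it is, and the other tags may coincide. Independent draws from a continuous distribution satisfy Assumption 3 almost surely.

The idea of (6) is as follows. Eventually only the agent with the largest tag has $\chi_i=1$. It issues one unit of the diffusing quantity $v$ per unit of its clock, and it pauses when its holding $v_i$ exceeds its share $w_i\theta_i$ by one. A group that is cut off cannot absorb its share, so a surplus builds up and stops the clock. The other agents read the clock from their own holdings.

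The properties of (6) needed for convergence are the following.

**Definition 1.** Nondecreasing a.c. functions $\theta_1,\dots,\theta_n$ with $\theta_i(0)=0$ are *paced by the network* if $\theta_1(t)\to\infty$ and there is $D\ge1$ such that, for all $i$, all cuts $S$ and all $t\ge s\ge0$,

$$|\theta_i(t)-\theta_1(t)|\le D,\qquad\theta_1(t)-\theta_1(s)\le D\Big(1+\int_s^ta_S\Big).\tag{7}$$

### 3.3. Main results

We measure disagreement, infeasibility and suboptimality together by

$$e(t)=\max_{i,j}\Big(|x_i(t)-x_j(t)|+|x_i(t)|_{X_j}+|f(x_i(t))-f^*|\Big).$$

Let $e_k$ be the maximum of $e$ over the epoch $[T_k,T_{k+1}]$, and let $\bar e_K=\frac1K\sum_{k<K}e_k$.

**Theorem 1.** *Let the network be balanced and persistently connected, and let Assumptions 1–3 hold. For every $x(0)$, system (4)–(6) has a unique global solution, with the following properties.*

*(i) If $X^*$ is bounded, optimal consensus is reached.*

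*(ii) If multipliers exist and $\int_0^\infty\gamma^2<\infty$, all $x_i(t)$ converge to the same point of $X^*$.*

*(iii) If $X^*$ is bounded, multipliers exist and $\gamma(s)=(1+s)^{-1/2}$, then $\bar e_K=O(K^{-1/2})$.*

*Statements (i) and (ii) remain true when (6) is replaced by any clocks paced by the network.*

**Remark 1.** Uniform joint connectivity, with the usual positive lower bounds on active weights and dwell times, gives $\int_s^ta_S\ge(t-s)/D-1$ for some $D\geq 1$. The clocks $\theta_i=t$ are then paced. Coercive costs make $X^*$ nonempty and bounded. Hence the last sentence of Theorem 1 contains the theorem of Qiu et al. (2016).

The second theorem shows that Theorem 1 is sharp.

**Theorem 2.** *Consider (4) with $m=1$ and $X_i=\mathbb R$. Let $\alpha_1,\dots,\alpha_n$ be any nonnegative locally integrable functions, the same for all costs and initial states.*

*(i) On any balanced network that is not persistently connected, optimal consensus fails for some strongly convex quadratic costs and some initial state.*

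*(ii) For $n=4$, the same failure occurs on some persistently connected undirected network with weights in $\{0,1\}$, dwell time at least $1$, and exactly one neighbor per agent at all times.*

*(iii) On any persistently connected balanced network, there are convex Lipschitz costs with $X^*=\{0\}$ and an initial state for which $\limsup_{K\to\infty}\sqrt K\,\bar e_K>0$.*

In (i) and (iii) the gains may be chosen with full knowledge of the network. The gains (5)–(6) depend only on the network, the tags and $\gamma$, so we obtain the following.

**Corollary 1.** *Let the network be balanced and let Assumptions 2 and 3 hold. System (4)–(6) reaches optimal consensus from every $x(0)$, for every problem satisfying Assumption 1 with bounded $X^*$, if and only if the network is persistently connected.*

**Remark 2.** Some asymmetry such as Assumption 3 is unavoidable when the gains are generated without reference to the costs or to $x$. Suppose that all agents run the same well-posed system

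$$\dot\omega_i=F\Big(t,\omega_i,\sum_ja_{ij}\Psi(\omega_i,\omega_j)\Big)$$

from the same initial value, and compute $\alpha_i$ by a common function of the same arguments. If every agent always has exactly one neighbor, of weight one, then all $\omega_i$ coincide and do not depend on who is paired with whom. The gains are then fixed functions of time, and Theorem 2(ii) applies.

## 4. Convergence analysis

We first show that (6) produces paced clocks. We then estimate the trajectories over intervals of equal clock length, and finally prove Theorem 1.

### 4.1. Analysis of the clock

Number the agents so that agent 1 has the largest tag.

**Proposition 1.** *On a persistently connected balanced network, under Assumption 3, the clocks (6) are paced. Moreover, there is an integer $N$, depending only on $n$, such that*

$$\theta_1(T_{k+N})-\theta_1(T_k)\ge\tfrac18\quad\text{for all large }k.\tag{8}$$

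**Proof.** *Step 1: election.* The function $\max_i\mu_i$ has zero derivative, so $\mu_1\equiv\xi_1$ and each $\mu_i$ increases to a limit at most $\xi_1$. Let $S$ be the set of agents whose limit is less than $\xi_1$. If $S\neq\emptyset$, then $S$ is a cut, and eventually $\sum_{i\in S}\dot\mu_i\ge c\,a_S$ for some $c>0$. This contradicts the boundedness of $\mu$. Hence all $\mu_i\to\xi_1$, and $\chi=(1,0,\dots,0)'$ after a finite time.

Balance gives $\mathbf 1'p=\mathbf 1'q=0$ at all times. After the election, therefore,

$$\dot w=-Lw,\qquad\mathbf 1'w=1,\qquad\dot v=-Lv+\dot\theta_1\chi,\qquad\mathbf 1'v=\theta_1 .$$

By Lemma 1, $w\to\mathbf 1/n$. Fix a time $\tau_0$ after the election such that $w_i\ge1/(2n)$ for all $i$ on $[\tau_0,\infty)$. On this interval the surplus $y=v-\theta_1w$ satisfies

$$\dot y=-Ly+\dot\theta_1(\chi-w),\qquad\mathbf 1'y=0,\tag{9}$$

and the clocks satisfy

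$$\dot\theta_1=a_1[1-y_1]_+,\qquad\dot\theta_i=a_i\big[y_i+w_i(\theta_1-\theta_i)\big]_+\quad(i\ne1).\tag{10}$$

Since $|\chi-w|\le2$, variation of constants and Lemma 1 give

$$|y(t)|\le\rho^j|y(T_k)|+2\big(\theta_1(t)-\theta_1(T_k)\big),\qquad T_k\ge\tau_0,\quad t\ge T_{k+j}.\tag{11}$$

*Step 2: the clock is unbounded.* Suppose that $\theta_1$ is bounded. Letting $t\to\infty$, then $j\to\infty$ and then $k\to\infty$ in (11) gives $y\to0$. Thus eventually $\dot\theta_1\ge a_1/2$. But $a_1$ is the weight of the cut $\{1\}$ and is not integrable, a contradiction. Hence $\theta_1\to\infty$.

*Step 3: the surplus is bounded.* Let $M=\max_iy_i$, and consider times $t\ge\tau_0$ with $M>1$. If agent 1 attains the maximum, then $\dot\theta_1=0$ by (10), and $\dot M\le0$ by (9). If an agent $i\ne1$ attains it, then $\dot M\le-w_i\dot\theta_1$. In both cases

$$\dot M\le-\dot\theta_1/(2n).$$

By Step 2, there is $\tau_1\ge\tau_0$ such that $M\le1$ on $[\tau_1,\infty)$. There the numbers $1-y_i$ are nonnegative and sum to $n$. Consequently, for every cut $S$,

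$$1-n\le y_i\le1,\qquad|S|-n\le\sum_{i\in S}y_i\le|S|,\qquad|y|\le n.\tag{12}$$

*Step 4: every cut limits the clock.* Since $a_S=a_{\mathcal V\setminus S}$, we may assume that $1\notin S$. By (1), (9) and (12),

$$\frac d{dt}\sum_{i\in S}y_i\le n\,a_S-\frac{\dot\theta_1}{2n}.$$

Integrating and using (12) again gives

$$\theta_1(t)-\theta_1(s)\le2n^2\Big(1+\int_s^ta_S\Big),\qquad t\ge s\ge\tau_1.\tag{13}$$

*Step 5: the clocks stay close.* Let $i\ne1$, $d=\theta_1-\theta_i$ and $t\ge\tau_1$. If $d\le-2n$, then $y_i+w_id\le0$, so $\dot\theta_i=0$ and $\dot d\ge0$. Hence $d\ge\min\{d(\tau_1),-2n\}$.

If $d\ge6n^3$, then $\dot\theta_i\ge(1-n+3n^2)a_i\ge2n^2a_i$. By (13) with $S=\{i\}$, the function $d$ gains at most $2n^2$ over any interval on which $d\ge6n^3$. Hence $d\le\max\{d(\tau_1),6n^3\}+2n^2$.

This proves (7) on $[\tau_1,\infty)$. The clocks are bounded on $[0,\tau_1]$, so (7) holds on $[0,\infty)$ with a larger $D$.

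*Step 6: progress.* Choose $N\ge1$ with $n\rho^{N-1}\le1/4$, and let $T_k\ge\tau_1$. If the inequality in (8) fails for this $k$, then (11) and (12) give $|y|\le1/2$ on $[T_{k+N-1},T_{k+N}]$. There $\dot\theta_1\ge a_1/2$, so $\theta_1$ gains at least $1/2$ in that epoch alone, a contradiction. □

### 4.2. Estimates along trajectories

For $z\in X$, define

$$V_z=\tfrac12|x-\mathbf 1\otimes z|^2,\qquad W=\tfrac12\sum_{i,j}a_{ij}|x_i-x_j|^2+\sum_i\kappa_i|x_i|_{X_i}^2 .$$

**Lemma 2.** *From every initial time and state, (4) has a unique global forward solution. The distance between two solutions is nonincreasing. For $z\in X$, $g_i\in\partial f_i(z)$ and $t\ge s$,*

$$\dot V_z\le-W-\sum_i\alpha_i\big(f_i(x_i)-f_i(z)\big),\tag{14}$$

$$|x(t)-\mathbf 1\otimes z|\le|x(s)-\mathbf 1\otimes z|+\sum_i|g_i|\int_s^t\alpha_i.\tag{15}$$

**Proof.** Local solutions exist by Section 2.2. The negative of the right-hand side of (4) is monotone in $x$. This gives the statement on distances, and hence uniqueness. Inequality (14) follows from balance, (2) and the subgradient inequality. It implies $\dot V_z\le|x-\mathbf 1\otimes z|\sum_i\alpha_i|g_i|$, which gives (15) and excludes finite escape. □

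For the rest of Section 4, fix paced clocks and use the gains (5). Let $H=3D$, let $t_k$ be the first time at which $\theta_1=kH$, and call $I_k=[t_k,t_{k+1}]$ the $k$th *block*. Then $t_0=0$ and $t_k\to\infty$. By (7),

$$\int_{I_k}a_S\ge2\quad\text{for all cuts }S,\qquad 1\le\int_{I_k}\dot\theta_i\le5D\quad\text{for all }i.\tag{16}$$

With $\beta_{-1}=0$, put

$$\beta_k=\int_{kH}^{(k+1)H}\gamma,\qquad b_k=\beta_{k-1}+\beta_k+\beta_{k+1},\qquad r_{ik}=\int_{kH}^{\theta_i(t_k)}\gamma .$$

Assumption 2 gives $b_k\to0$ and $\sum_k\beta_k=\infty$. A change of variables and the bound $|\theta_i-\theta_1|\le D<H$ give

$$\int_{I_k}\alpha_i=\beta_k+r_{i,k+1}-r_{ik}\le b_k,\qquad|r_{ik}|\le b_k,\qquad|r_{i,k+1}|\le b_k.\tag{17}$$

For a solution defined on $I_k$, let

$$c_k=\bar x(t_k),\qquad E_k=\int_{I_k}W,\qquad\delta_k=\sqrt{E_k}+b_k .$$

Given a radius $R$, let $G$ bound all subgradients of the $f_i$ on the ball $\{|z|\le R\}$. Below, $C$ denotes constants that may depend on $R$, $n$, $D$, $\gamma$ and the problem data, but not on the solution or the block indices.

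**Lemma 3.** *If $|x_i|\le R$ on $I_k$ for all $i$, then*

$$|x_i(t)-c_k|+|c_k|_{X_i}\le C\delta_k,\qquad t\in I_k,\quad i\in\mathcal V.$$

**Proof.** Write (4) as $\dot x=-(L\otimes I)x+h$. By the Cauchy–Schwarz inequality, (16) and (17),

$$\eta:=\int_{I_k}|h|\le\sqrt{5nDE_k}+nGb_k\le C\delta_k .$$

Let $\tilde x=x-\mathbf 1\otimes\bar x$ and $\omega=|\tilde x(t_k)|$. Variation of constants and Lemma 1, applied to each coordinate, give

$$|\tilde x(t)|\le\omega+\eta\quad(t\in I_k),\qquad|\tilde x(t_{k+1})|\le\rho\omega+\eta .$$

On the other hand, $\frac d{dt}|\tilde x|^2\ge-2W-2|\tilde x||h|$. Therefore

$$\omega^2-2E_k-2\eta(\omega+\eta)\le(\rho\omega+\eta)^2 .$$

It follows that $(1-\rho^2)\omega^2\le2E_k+4\eta\omega+3\eta^2$, so $\omega\le C\delta_k$. Balance also gives $|\bar x(t)-c_k|\le\eta$ on $I_k$. Hence $|x_i(t)-c_k|\le C\delta_k$.

Finally, since $\int_{I_k}\dot\theta_i\ge1$, some $t\in I_k$ has $|x_i(t)|_{X_i}^2\le E_k$. Comparing $c_k$ with this $x_i(t)$ bounds $|c_k|_{X_i}$. □

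Within one block, the agents may apply total gains that differ by a constant factor. The next lemma shows that these differences telescope.

**Lemma 4.** *For each $R$ there is $C_1$ with the following property. Let $z\in X^*$, $|z|\le R$ and $l<l'$, and suppose that $|x_i|\le R$ on $[t_l,t_{l'}]$ for all $i$. Then*

$$V_z(t_{l'})+\sum_{k=l}^{l'-1}\Delta_k\le V_z(t_l)+C_1(b_l+b_{l'}),\tag{18}$$

*where $\Delta_k=\frac12E_k+\beta_k(f(c_k)-f^*)-C_1\beta_k^2$.*

**Proof.** For $l\le k\le l'$, put $\phi_{ik}=f_i(c_k)-f_i(z)$ and $\psi_k=\sum_ir_{ik}\phi_{ik}$. Then $|\psi_k|\le2nGRb_k$. For $l\le k<l'$, Lemma 3 gives

$$|f_i(x_i(t))-f_i(c_k)|\le C\delta_k\quad(t\in I_k),\qquad|\phi_{i,k+1}-\phi_{ik}|\le C\delta_k .$$

Integrating (14) over $I_k$ and using (17), we obtain

$$\begin{aligned}
V_z(t_{k+1})-V_z(t_k)&\le-E_k-\sum_i(\beta_k+r_{i,k+1}-r_{ik})\phi_{ik}+Cb_k\delta_k\\
&\le-E_k-\beta_k(f(c_k)-f^*)-(\psi_{k+1}-\psi_k)+Cb_k\delta_k\\
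&\le-\tfrac12E_k-\beta_k(f(c_k)-f^*)-(\psi_{k+1}-\psi_k)+Cb_k^2 .
\end{aligned}$$

The last step is Young's inequality. Since $(\beta_k)$ is bounded,

$$\sum_{k=l}^{l'-1}b_k^2\le9\sum_{k=l-1}^{l'}\beta_k^2\le9\sum_{k=l}^{l'-1}\beta_k^2+C(b_l+b_{l'}).$$

Summing the previous estimate over $k$ proves (18). □

### 4.3. Proof of Theorem 1

Existence and uniqueness follow from Section 3.2 and Lemma 2. By Proposition 1, it suffices to prove (i) and (ii) for arbitrary paced clocks.

**Proof of (i).** The set $X^*$ is compact. Let

$$U(t)=\min_{z\in X^*}|x(t)-\mathbf 1\otimes z| .$$

We must show that $U\to0$. Fix $\epsilon\in(0,1]$ and $R\ge R_0:=4+\max_{z\in X^*}|z|$.

*Step 1: descent away from the optimal set.* We claim that there are $\sigma>0$ and $k_0$, independent of the solution, such that

$$k\ge k_0,\quad U(t_k)\ge\epsilon,\quad\max_i|x_i|\le R\text{ on }I_k\quad\Longrightarrow\quad\Delta_k\ge\sigma\beta_k.\tag{19}$$

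By compactness, there is $\sigma>0$ such that every state satisfying

$$\max_i|x_i|\le R,\qquad\max_i\big(|x_i-\bar x|+|\bar x|_{X_i}\big)\le\sigma,\qquad f(\bar x)\le f^*+2\sigma$$

lies at distance less than $\epsilon$ from $\{\mathbf 1\otimes z:z\in X^*\}$. Under the last two hypotheses of (19), Lemma 3 therefore leaves two cases.

- If $f(c_k)-f^*>2\sigma$, then $\Delta_k\ge\beta_k(2\sigma-C_1\beta_k)$.
- If $C\delta_k>\sigma$, then $E_k\ge(\sigma/2C)^2$ for large $k$, while the other terms of $\Delta_k$ are $O(\beta_k)$.

Since $\beta_k\to0$, both cases give (19) for a sufficiently large $k_0$.

*Step 2: trapping.* Enlarge $k_0$ so that $nGb_k\le\epsilon$ and $C_1b_k\le\epsilon^2$ for $k\ge k_0$. By (15) and (17),

$$U(t)\le U(t_k)+\epsilon,\qquad t\in I_k,\quad k\ge k_0.\tag{20}$$

We claim that if $U(t_k)\le\epsilon$ for some $k\ge k_0$, then $U\le4\epsilon$ on $[t_k,\infty)$.

By (20), it suffices to exclude a first index $l'>k$ with $U(t_{l'})>3\epsilon$. Suppose that there is one, and let $l-1\ge k$ be the last index before $l'$ with $U(t_{l-1})\le\epsilon$. By (20), $U(t_l)\le2\epsilon$, so $l<l'$. Also $U\le4\epsilon$ on $[t_l,t_{l'}]$, so $|x_i|\le R$ there. By (19), $\Delta_j\ge0$ for $l\le j<l'$. Applying (18) with the point $z$ that attains $U(t_l)$ gives

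$$\tfrac92\epsilon^2<\tfrac12U(t_{l'})^2\le2\epsilon^2+2\epsilon^2,$$

a contradiction.

*Step 3: conclusion.* First take $\epsilon=1$ and $R=R_0$. By Step 2, the solution that starts at time $t_{k_0}$ from $\mathbf 1\otimes z$, with $z\in X^*$, is bounded. By Lemma 2, every solution is bounded.

Now fix a solution, choose $R\ge R_0$ that bounds it, and let $\epsilon\in(0,1]$ be arbitrary. If $U(t_k)>\epsilon$ for all $k\ge k_0$, then (18) and (19) give $\sum_k\beta_k<\infty$, which is false. Step 2 therefore gives $\limsup_{t\to\infty}U(t)\le4\epsilon$. □

**Proof of (ii).** By (3), every $c\in\mathbb R^m$ satisfies

$$f(c)-f(z^*)\ge-\sum_i\langle\nu_i,c-z^*\rangle\ge-\sum_i|\nu_i|\,|c|_{X_i}.$$

In particular, $z^*\in X^*$. Under the hypotheses of Lemma 4, this inequality and Lemma 3 give $f(c_k)-f^*\ge|f(c_k)-f^*|-C\delta_k$. Substituting in (18), and using $\beta_k\le b_k$ and Young's inequality, we obtain

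$$V_z(t_{l'})+\sum_{k=l}^{l'-1}\Big(\tfrac14E_k+\beta_k|f(c_k)-f^*|\Big)\le V_z(t_l)+C\Big(b_l+b_{l'}+\sum_{k=l}^{l'-1}b_k^2\Big).\tag{21}$$

So far square integrability has not been used. It gives $\sum_kb_k^2<\infty$, because $\beta_k^2\le H\int_{kH}^{(k+1)H}\gamma^2$. Thus the last term of (21) tends to zero as $l\to\infty$, uniformly in $l'>l$.

Take $R=|z^*|+2$. Choose $l$ so that this term is at most $1/2$ for all $l'>l$, and so that $b_k\sum_i|g_i^*|\le1$ for $k\ge l$. Consider the solution with $x(t_l)=\mathbf 1\otimes z^*$. If its distance from $\mathbf 1\otimes z^*$ is at most $1$ at $t_l,\dots,t_k$, then (15) bounds this distance by $2$ on $[t_l,t_{k+1}]$. Inequality (21) then bounds it by $1$ at $t_{k+1}$. By induction this solution is bounded, and by Lemma 2 so is every solution.

Fix any solution and apply (21) with $z=z^*$ and a sufficiently large $R$. We get

$$\sum_kE_k<\infty,\qquad\sum_k\beta_k|f(c_k)-f^*|<\infty .$$

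Hence $\delta_k\to0$. Since $\sum_k\beta_k=\infty$, a subsequence of $(c_k)$ converges to a point $z$ with $f(z)=f^*$. By Lemma 3, $z\in X$, so $z\in X^*$, and $V_z(t_k)\to0$ along the subsequence. Applying (21) to this $z$, with $l$ in the subsequence, shows that $V_z(t_k)\to0$ along the whole sequence. Lemma 3 now gives $x_i(t)\to z$ for all $i$. □

**Proof of (iii).** The solution is bounded by (i), so (21) applies. Both $\beta_k$ and $b_k$ lie between positive constant multiples of $(k+1)^{-1/2}$. Taking $l'=2l$ gives

$$\sum_{k=l}^{2l-1}\Big(E_k+l^{-1/2}|f(c_k)-f^*|\Big)\le C,\qquad l\ge1 .$$

Let $\hat e_k$ be the maximum of $e$ over the block $I_k$. Lemma 3 gives $\hat e_k\le C\delta_k+|f(c_k)-f^*|$. By the Cauchy–Schwarz inequality, $\sum_{k=l}^{2l-1}\hat e_k\le C\sqrt l$. Summing over $l=1,2,4,\dots$ yields

$$\sum_{k\le K}\hat e_k=O(\sqrt K).$$

It remains to pass from blocks to epochs. Define $j(k)$ by $T_k\in[t_{j(k)},t_{j(k)+1})$. Every epoch has a tight cut, so by (16) no epoch contains a block. Hence $T_{k+1}<t_{j(k)+2}$, which gives

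$$j(k)\le k,\qquad e_k\le\hat e_{j(k)}+\hat e_{j(k)+1}.$$

The clock $\theta_1$ gains exactly $H$ in a block. By (8), the number of indices $k$ with a given value of $j(k)$ is therefore uniformly bounded. Thus $\sum_{k<K}e_k=O(\sqrt K)$. □

## 5. Examples and lower bounds

This section proves Theorem 2. Let $m=1$ and $X_i=\mathbb R$, and write $\alpha=\sum_i\alpha_i$.

### 5.1. Two opposing groups

For a cut $S$, put $\zeta_i=2(n-|S|)$ if $i\in S$ and $\zeta_i=-2|S|$ otherwise. Consider the costs

$$f_i(x)=\zeta_ix+\varphi(x),\qquad\text{where }\varphi(x)=|x|\ \text{ or }\ \varphi(x)=x^2/2.\tag{22}$$

Then $f=n\varphi$ and $X^*=\{0\}$.

**Lemma 5.** *For the costs (22), suppose that $|x_i|\le M$ on $[s,t]$ for all $i$, with $M\le1$ in the quadratic case. Then*

$$\int_s^t\alpha\le M\Big(2n+4\int_s^ta_S\Big).$$

**Proof.** On $[s,t]$, all subgradients are at least $1$ for agents in $S$ and at most $-1$ for the others. Let $Y=\sum_{i\in S}x_i-\sum_{i\notin S}x_i$. By (1), $\dot Y\le4Ma_S-\alpha$. Integrate and use $|Y|\le nM$. □

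### 5.2. Proof of Theorem 2

For (i) and (ii), suppose first that $A=\int_0^\infty\alpha<\infty$. Take $f_i=x^2/2$ and $x_i(0)=1$. The minimum $\underline x=\min_ix_i$ satisfies $\dot{\underline x}\ge-\alpha\underline x$ while it is positive. Hence $\underline x\ge\exp(-A)$, and optimal consensus fails on every network. In these two parts we may therefore assume that $\int_0^\infty\alpha=\infty$.

**Proof of (i).** Choose a cut with $\int_0^\infty a_S<\infty$ and use the quadratic costs (22). If all $x_i\to0$, Lemma 5 gives $\int_0^\infty\alpha<\infty$, a contradiction. □

**Proof of (ii).** Choose successive intervals $J_1,J_2,\dots$, starting at time $0$ and separated by gaps of length one, each with length at least one and with $\int_{J_k}\alpha\ge1$. Use the edges $\{1,2\},\{3,4\}$ on the intervals $J_k$, and the edges $\{1,3\},\{2,4\}$ in the gaps, all with weight one. This network is persistently connected.

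Take the quadratic costs (22) with $S=\{1,2\}$. Since $a_S=0$ on $J_k$, Lemma 5 gives $\max_{t\in J_k}\max_i|x_i(t)|\ge1/8$ for every $k$. □

**Proof of (iii).** Suppose that $\bar e_K=o(K^{-1/2})$ for all convex Lipschitz costs with $X^*=\{0\}$ and all initial states.

We first bound the total gain. For each cut $S$, let $e_k^S$ be the epoch errors for the costs (22) with $\varphi=|x|$ and $x(0)=0$. Here $|x_i(t)|\le e(t)$. If $S$ is tight in epoch $k$, Lemma 5 gives $\int_{T_k}^{T_{k+1}}\alpha\le(2n+4)e_k^S$. Every epoch has a tight cut and there are finitely many cuts, so

$$B_K:=1+\int_0^{T_K}\alpha=o(\sqrt K).$$

We now construct a cost for which this gain is too small. Put $\epsilon_j=4^{-j}$, and choose $K_1<K_2<\cdots$ with $B_{K_j}\le\epsilon_j^2\sqrt{K_j}$. Give every agent the initial state $1$ and the cost

$$f_i(x)=\sum_{j\ge1}\lambda_j\big[\,|x|-\epsilon_j\big]_+,\qquad\lambda_j=\frac{\epsilon_j}{4B_{K_j}} .$$

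Since $\lambda_{j+1}\le\lambda_j/4$, this function is convex and Lipschitz. Its only minimizer is $0$. On $(0,4\epsilon_j)$ its subgradients lie between $0$ and $\sum_{l\ge j}\lambda_l\le2\lambda_j$.

Consequently $\dot{\underline x}\ge-2\lambda_j\alpha$ whenever $\underline x\in[2\epsilon_j,3\epsilon_j]$. To descend across this interval, $\underline x$ needs a total gain of at least $\epsilon_j/(2\lambda_j)=2B_{K_j}$, which is not available by time $T_{K_j}$. Since $\underline x(0)=1>3\epsilon_j$, we have $\underline x>2\epsilon_j$ on $[0,T_{K_j}]$. On that interval,

$$e(t)\ge\lambda_j\epsilon_j=\frac{\epsilon_j^2}{4B_{K_j}}\ge\frac1{4\sqrt{K_j}} .$$

Thus $\sqrt{K_j}\,\bar e_{K_j}\ge1/4$ for all $j$, a contradiction. □

## 6. Conclusions

On balanced networks, convex constrained problems with a nonempty bounded optimal set can be solved under persistent connectivity alone. The three-term protocol achieves this when its local terms run on the clock (6), which needs four scalar states per agent and a unique largest tag. When multipliers exist, it also attains the best order of epoch-averaged error that cost-independent gains can guarantee.

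The rate concerns an average over epochs, and its constant depends on the problem, the initial state and the transient of the clock. The clock relies on two exact conservation laws. Unbalanced weights, noisy links and agents that join or leave are not covered.

## References

Aghajan, A., & Touri, B. (2020). Distributed optimization over dependent random networks. arXiv:2010.01956.

Awerbuch, B. (1985). Complexity of network synchronization. *Journal of the ACM*, 32(4), 804–823.

Bürger, M., Notarstefano, G., & Allgöwer, F. (2014). A polyhedral approximation framework for convex and robust distributed optimization. *IEEE Transactions on Automatic Control*, 59(2), 384–395.

Charron-Bost, B., & Moran, S. (2017). Synchronization in dynamic networks. arXiv:1706.07831.

Deimling, K. (1992). *Multivalued differential equations*. de Gruyter.

Hendrickx, J. M., & Tsitsiklis, J. N. (2013). Convergence of type-symmetric and cut-balanced consensus seeking systems. *IEEE Transactions on Automatic Control*, 58(1), 214–218.

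Kempe, D., Dobra, A., & Gehrke, J. (2003). Gossip-based computation of aggregate information. In *Proc. 44th IEEE Symposium on Foundations of Computer Science* (pp. 482–491).

Lin, P., Ren, W., Yang, C., & Gui, W. (2017). Distributed continuous-time and discrete-time optimization with nonuniform unbounded convex constraint sets and nonuniform stepsizes. arXiv:1703.08898.

Lu, J., Tang, C. Y., Regier, P. R., & Bow, T. D. (2011). Gossip algorithms for convex consensus optimization over networks. *IEEE Transactions on Automatic Control*, 56(12), 2917–2923.

Martin, S., & Girard, A. (2013). Continuous-time consensus under persistent connectivity and slow divergence of reciprocal interaction weights. *SIAM Journal on Control and Optimization*, 51(3), 2568–2584.

Mattern, F. (1989). Global quiescence detection based on credit distribution and recovery. *Information Processing Letters*, 30(4), 195–200.

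Moreau, L. (2005). Stability of multiagent systems with time-dependent communication links. *IEEE Transactions on Automatic Control*, 50(2), 169–182.

Nedić, A., Olshevsky, A., Ozdaglar, A., & Tsitsiklis, J. N. (2009). On distributed averaging algorithms and quantization effects. *IEEE Transactions on Automatic Control*, 54(11), 2506–2517.

Nedić, A., Ozdaglar, A., & Parrilo, P. A. (2010). Constrained consensus and optimization in multi-agent networks. *IEEE Transactions on Automatic Control*, 55(4), 922–938.

Olshevsky, A., Paschalidis, I. C., & Spiridonoff, A. (2018). Fully asynchronous push-sum with growing intercommunication intervals. arXiv:1802.08634.

Qiu, Z., Liu, S., & Xie, L. (2016). Distributed constrained optimal consensus of multi-agent systems. *Automatica*, 68, 209–215.

Rockafellar, R. T. (1970). *Convex analysis*. Princeton University Press.

Shi, G., Johansson, K. H., & Hong, Y. (2013). Reaching an optimal consensus: Dynamical systems that compute intersections of convex sets. *IEEE Transactions on Automatic Control*, 58(3), 610–622.

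Spanos, D. P., Olfati-Saber, R., & Murray, R. M. (2005). Dynamic consensus on mobile networks. In *Proc. 16th IFAC World Congress*.

Wang, P., & Ren, W. (2016). Distributed subgradient-based multi-agent optimization with more general step sizes. arXiv:1602.00048.
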